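# Functional pruning can keep more than polylogarithmically many change-points on i.i.d. data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional pruning is usually reported to keep about $\log n$ candidate change-points on $n$ observations without any change. For one change-point this is a theorem, for several losses and whatever the continuous distribution of the data. We show that it does not extend to several change-points and general convex losses. For a weighted absolute loss with a scalar parameter, we construct i.i.d. sequences on which the pruned dynamic programming algorithm keeps at least of order $(\log n)^K$ candidates on average when it searches for $K$ change-points. When $K$ grows slowly, or when the penalised problem is solved, the number reaches $\exp\{(1-o(1))\sqrt{\log n\log\log n}\}$. These distributions depend on $n$, but for the constrained problem a single one works along subsequences. For the weighted quadratic loss, order $(\log n)^2$ already occurs with two change-points. The unweighted quadratic loss is not covered.

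**Keywords:** multiple change-point detection, dynamic programming, functional pruning, average complexity, lower bound

## 1. Introduction

Exact segmentation of a long signal relies on dynamic programming, whose speed depends on how many positions remain candidates for the last change-point. The pruned dynamic programming algorithm (pDPA) of Rigaill (2015) keeps a position only if it is optimal for some value of the last segment's parameter. FPOP (Maidstone et al., 2017) applies the same rule to the penalised problem.

The rule is attractive because it prunes even when the signal contains no change. Rigaill proved that, for the uniform likelihood and one change-point, $\mathcal O(\log n)$ candidates remain on average under every continuous i.i.d. distribution. He asked under which conditions pruning is efficient in general.

His worst-case analysis covers every convex loss with a scalar parameter and every number of change-points. One might expect a logarithmic, or at least polylogarithmic, average bound for i.i.d. data in the same generality. We show that there is none.

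1. For the weighted absolute loss (1) below and each fixed $K$, there are distributions, depending on $n$, under which the pDPA keeps at least a constant times $(\log n)^K$ candidates on average at layer $K$.
2. For the same loss and $K$ close to $2\sqrt{\log n/\log\log n}$, the average reaches $\exp\{(1-o(1))\sqrt{\log n\log\log n}\}$. This also holds for FPOP. Neither algorithm therefore has an $n(\log n)^{\mathcal O(1)}$ average time bound that is uniform over i.i.d. data.
3. For the pDPA, one fixed distribution gives these rates along subsequences of sample sizes.
4. For the weighted quadratic loss, the average is always logarithmic at $K=1$. At $K=2$ it can exceed $(\log n)^2/40$, on Gaussian noise with a fraction $n^{-1/2}$ of contaminated observations.

**Related works.** The closest results are upper bounds for one change-point. Romano et al. (2023) obtained a logarithmic bound for the quadratic loss, using the convex hull of a random walk. Ward et al. (2024) treated univariate exponential families, and Pishchagina et al. (2026) obtained $\mathcal O(\log^p n)$ in dimension $p$. For several change-points, logarithmic behaviour is reported empirically for standard losses (Hocking et al., 2017; Romano et al., 2026).

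The examples of poor pruning with a scalar parameter that we know of are deterministic trends (Rigaill, 2015; Runge et al., 2025). Our construction builds on the record argument in Rigaill's Appendix B and, for the quadratic loss, on the hull argument of Romano et al. (2023). Nested constructions with many parametric optima go back to Carstensen (1983) for shortest paths. Here the nesting has to emerge from observations that arrive in random order.

**Outline.** Section 2 fixes the framework. Section 3 describes the construction informally, and Section 4 gives it in full with its properties. Section 5 derives the lower bounds.

## 2. Change-point framework and candidate change-points

**Data and losses.** We observe $Y_1,\dots,Y_t$. Our main loss treats $Y=(w,z,w',z')$, with $w>0$ and $w'\ge0$, as two weighted measurements of the same level:
$$\gamma(Y,x)=w\,|z-x|+w'\,|z'-x|. \tag{1}$$
It is convex and piecewise linear, so it belongs to the class handled by Fearnhead and Rigaill (2019). In Section 5.3 we take $Y=(w,z)$ with $w>0$ and
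$$\gamma(Y,x)=w\,(z-x)^2. \tag{2}$$

**Segmentations.** We append a position $t+1$ with zero loss. A segmentation is a partition of $\{1,\dots,t+1\}$ into intervals. Its change-points are the first positions of all segments except the first.

Given $\mu$, a *fit* is a segmentation with one value per segment, the final segment having value $\mu$. If $x_i$ is the value at position $i$, the loss of the fit is $\sum_{i\le t}\gamma(Y_i,x_i)$. Its *penalised loss* adds $1$ per change-point. Any other positive penalty is obtained by rescaling the weights.

**Candidates.** Let $C^K_\tau(\mu)$ be the least loss of a fit with $K$ change-points, the last being $\tau$. This is the functional cost used by the pDPA. Define
$$N^K_t=\#\{\tau\le t:\ \text{for some }\mu,\ C^K_\tau(\mu)<C^K_{\tau'}(\mu)\text{ for all }\tau'\ne\tau\}.$$
Define $N^{\mathrm{op}}_t$ in the same way from the least penalised loss of a fit whose final segment starts at $\tau$.

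The pDPA stores at least $N_t^K$ candidates at layer $K$, and FPOP stores at least $N_t^{\mathrm{op}}$. A counted position becomes the unique optimal last change-point if the next observation is located at $\mu$ and has a large enough weight. Hence no pruning rule that is valid for every continuation of the data can discard it.

**Decisive values.** Fix $K$. We call $\mu$ *decisive* if a single segmentation attains the least penalised loss, and this segmentation has exactly $K$ change-points, the last at most $t$. Let $M^K_t$ be the number of distinct last change-points arising from decisive values. Then
$$M_t^K\le\min(N_t^K,\,N_t^{\mathrm{op}}). \tag{3}$$

## 3. Informal description of the construction

### 3.1 One change-point reads one digit of $\mu$

Suppose that a segment with a large negative value $-D$ precedes the final segment, whose value is $\mu>0$. We use two kinds of observations. A *filler* has loss $c|x|$ and favours an early change. A *marker* has a steep term $v(x-\theta)_+$, so the final segment avoids it when $\mu>\theta$.

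The change then falls just after the last marker with $\theta<\mu$. Take $b$ increasing thresholds, each twice as frequent as the one before. With about $2^b$ markers, we obtain of order $b$ different positions as $\mu$ varies.

### 3.2 A segment remembers the digits already read

To repeat this step, the next change-point must know which of the $b$ ranges contains $\mu$. We store this information in the value of a segment.

Each marker has its minimum at a distant point $-D$ that identifies its threshold. A new segment starts at the selected marker and takes that value. Lighter and more frequent observations, of a second level, decide where it ends. Second-level markers with thresholds in higher ranges are inactive at $\mu$. Those in lower ranges are too weak to compete with the filler loss $cD$. Only the $b$ thresholds in the correct range matter.

### 3.3 Each marker pays for one change-point

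A marker saves a loss close to $1$ when its segment takes its preferred value, which offsets the penalty. Random tags make all the preferred values very different, so no segment collects two such savings. The optimum is then settled by much smaller terms, one level at a time.

## 4. The distribution and its properties

### 4.1 Key quantities

Fix integers $K\ge1$, $b\ge2$ and $n$ with
$$n\ \ge\ (128K\,2^b)^K\,b^{K(K+1)/2}. \tag{4}$$
Throughout this section $n/2\le t\le n$.

**Frequencies.** For $1\le k\le K$ put
$$R_k=8K\,b^k2^b,\qquad Q_K=1,\qquad Q_{k-1}=16R_kQ_k.$$
Condition (4) says that $n\ge Q_0$. Each observation is drawn as follows.

1. Its *level* is $0$ with probability $1/n$. For $k\ge1$, given that the level is at least $k$, it equals $k$ with probability $1/Q_k$.
2. At level $0$ it is a marker with *label* $0$. At level $k\ge1$ it is a marker with label $u\in\{0,\dots,b^k-1\}$ with probability $2^{u\bmod b}/R_k$, and otherwise a filler.
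3. It receives an independent uniform *tag* $s\in\{1,\dots,n^2\}$.

At each level $k\ge1$, the total probability of being a marker is below $1/(16K)$.

**Scales.** Let $H=100n^2$ and $c_0=1/H$. We assign a *depth* $D_{k,u,s}$ to each triple (level, label, tag), in lexicographic order. Each depth of level $k$ is $H/c_k$ times the preceding depth, and the first is $H/c_0$. Once level $k-1$ is complete, we set
$$c_k=\frac{c_{k-1}}{H^2\max_{u,s}D_{k-1,u,s}},\qquad v_{k,p}=Hc_kD_{k-1,p,n^2}\quad(0\le p<b^{k-1}).$$
Finally, let $v_{0,0}=0$, $h_K=1$, and $h_k=1+c_k$ for $k<K$.

**Observations.** A filler of level $k$ is $Y=(c_k,0,0,0)$. For a marker $(k,u,s)$, write
$$D=D_{k,u,s},\qquad \theta=u\,b^{K-k},\qquad v=v_{k,\lfloor u/b\rfloor},$$
and take $Y=(h_k/D+v/2,\,-D,\,v/2,\,\theta)$.

The centred loss $f(x)=\gamma(Y,x)-\gamma(Y,0)$ is $c_k|x|$ for a filler. For a marker it is
$$f(x)=h_k\big(|1+x/D|-1\big)+v\,\mathrm{dist}\big(x,[-D,\theta]\big).$$

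**Spelling an integer.** For $0\le m<b^K$ let $m_k=\lfloor m/b^{K-k}\rfloor$. The sample *spells* $m$ if its tags are distinct and there are positions $a_0<\dots<a_K<t$ satisfying the conditions below. Here $G_k$ is the maximal run of positions of level greater than $k$ immediately after $a_k$. Conditions (b) to (d) are required for every $k\in\{1,\dots,K\}$.

- **(a)** The only position of level $0$ is $a_0$. For each $1\le j\le K$, the first position of level at most $j$ holds a filler.
- **(b)** Position $a_k$ lies in $G_{k-1}$ and holds a marker of level $k$ and label $m_k$. No later position of $G_{k-1}$ holds a marker of level $k$ with label in $[b\,m_{k-1},m_k]$.
- **(c)** The first position of level $k$ after $a_k$ in $G_{k-1}$, if there is one, holds a filler.
- **(d)** For each $k\le j\le K$, the last position of level at most $j$ before $a_k$ holds a filler.

These conditions imply $G_0\supset G_1\supset\cdots$.

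### 4.2 Properties

We state three properties and then prove them.

**Property 1.** *If $D$ is a depth of level $k$, and $D'$ is $1$ or a smaller depth, then $D'/D\le c_k/H\le H^{-2}$. If $k\ge1$ and $D$ is a depth of level $k-1$ and label $p$, then*
$$c_kD\le v_{k,p}/H\le c_{k-1}/H^2,\qquad v_{k,p'}\le c_kD/H\quad\text{for }p'<p.$$

**Property 2.** *If the sample spells $m$, then $\mu=m+1$ is decisive, with change-points $a_1,\dots,a_{K-1}$ and $a_K+1$.*

**Property 3.** *The sample spells each given $m$ with probability at least $50^{-K}/100$.*

Property 1 follows directly from the definition of the scales. Property 3 is proved in Appendix A.

**Proof of Property 2.** Let $\Delta_k$ be the depth of the marker at $a_k$. Let $x^*$ be the fit with the stated change-points and successive values $-\Delta_0,\dots,-\Delta_{K-1},\mu$. Note that $1\le\mu\le n$.

*Normal fits.* The loss of a segment is minimised at a kink of one of its terms. So every segmentation has an optimal fit in which each non-final segment either has a nonnegative value, or has the value $-D$ of a marker that it contains. We call such fits *normal*. In the second case we say that the marker *pins* the segment. That marker is unique, because the tags are distinct.

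Let $x$ be a normal fit whose penalised loss is at most that of $x^*$. It suffices to prove that $x=x^*$.

*Charges.* Give position $i$ the charge $e_i=f_i(x_i)$, plus $1$ if it pins its segment. Up to a constant, the penalised loss is $U+\sum_i e_i$, where $U$ counts the non-final segments with nonnegative values. At level $k$ the charges are as follows.

| Observation | Value $x_i$ | Charge |
|---|---|---|
| filler | any | $c_k\lvert x_i\rvert$ |
| marker of depth $D$ | $x_i\ge0$ | $h_kx_i/D+v(x_i-\theta)_+$ |
| marker of depth $D$ | $-D'$ with $D'<D$ | $-h_kD'/D\in[-2c_k/H,0)$ |
| marker of depth $D$ | $-D$ | $-c_k$ if $k<K$, and $0$ if $k=K$ |
| marker of depth $D$ | $-D'$ with $D'>D$ | at least $1$ |

In particular, every charge of level $k$ is at least $-c_k$.

In $x^*$, a position of level $k\ge1$ either pins its segment, or has value $\mu$, or has value $-\Delta_j$ with $j<k$. By Property 1, its charge $e_i^*$ is at most $2nc_{k-1}/H=c_{k-1}/(50n)$.

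Put $\delta_i=e_i-e_i^*$. The last two bounds give $\delta_i\ge-c_k/(25n)$ at every position of level greater than $k$. Since $U+\sum_i\delta_i\le0$, we obtain
$$U+\sum_{i:\ \mathrm{level}(i)\le k}\delta_i\ \le\ \begin{cases}c_k/25&\text{if }k<K,\\ 0&\text{if }k=K.\end{cases} \tag{5}$$

*Level $0$.* We have $e^*_{a_0}=-c_0$, so $\delta_{a_0}\ge0$, and (5) gives $U=0$. The depth $\Delta_0$ is the smallest in the sample. If $a_0$ did not pin its segment, its charge would be nonnegative, and $\delta_{a_0}\ge c_0$ would contradict (5). Thus $x_{a_0}=x^*_{a_0}$.

Since $U=0$, distinct segments of $x$ have distinct values. Moreover, no charge is at least $1$, because otherwise
$$\sum_i e_i\ge1-nc_0>0>\sum_i e_i^*.$$
By the table and Property 1, it follows that:

> $(\ast)$ A segment pinned by a marker of level $k$ contains no observation of lower level and no filler of level $k$.

*Induction.* Let $k\ge1$. Call a position *old* if it has level below $k$ or equals $t+1$, and assume that $x=x^*$ at all old positions. A *gap* is a maximal run of positions that are not old. Its *ends* are the adjacent old positions.

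By $(\ast)$, the segment of a filler of level $k$ is final or is pinned by an old marker. It therefore contains an end of that filler's gap.

For a given gap, let $\Sigma$ be the sum of $\delta_i$ over its positions of level $k$. We claim that either $x=x^*$ at all these positions, so that $\Sigma=0$, or else $\Sigma>0$, with $\Sigma\ge c_k/2$ when $k<K$. Inequality (5) then excludes the second possibility in every gap, which completes the induction. We may assume that the gap contains a position of level $k$. There are four cases.

*Case 1: the gap precedes all old positions.* By (a), its first position of level $k$ holds a filler. The segment of this filler reaches the right end of the gap. All positions of level $k$ in the gap thus have value $-\Delta_0$, as in $x^*$.

*Case 2: the right end is $a_j$, with $1\le j<k$.* Here $x^*=-\Delta_{j-1}$ on the gap and at its left end. By (d), the last position of level $k$ in the gap holds a filler. If its segment contains the left end, the fits agree on level $k$. Otherwise its charge is $c_k\Delta_j$, and
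$$\Sigma\ge c_k\Delta_j-nc_k-nc_k\Delta_{j-1}\ge c_k.$$

*Case 3: the gap is $G_{k-1}$.* Write $\Delta=\Delta_{k-1}$. The left end has value $-\Delta$ and the right end has value $\mu$. In $x^*$, the positions of level $k$ have value $-\Delta$ before $a_k$ and value $\mu$ after $a_k$.

By (b), a marker of level $k$ after $a_k$ in this gap has label above $m_k$ or below $b\,m_{k-1}$. In the first case $\theta\ge\mu$. In the second case $v\le c_k\Delta/H$, by Property 1. Hence every position of level $k$ after $a_k$, whether marker or filler, satisfies
$$e_i^*\le 2nc_k\Delta/H=c_k\Delta/(50n). \tag{6}$$
Also $e^*_{a_k}\le0$, and $e_i^*\le c_k\Delta$ at the positions of level $k$ before $a_k$.

Suppose first that $a_k$ is in the final segment of $x$. Its threshold is at most $\mu-1$, so its charge is at least $v_{k,m_{k-1}}\ge Hc_k\Delta$. Then
$$\Sigma\ge Hc_k\Delta-nc_k-nc_k\Delta\ge c_k.$$

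Suppose now that $a_k$ is not in the final segment. By (d), the preceding position of level $k$ lies in the gap and holds a filler. This filler is not in the final segment either, so its segment contains the left end. The fits therefore agree on level $k$ before $a_k$.

If the gap has a position of level $k$ after $a_k$, the first one holds a filler, by (c). If this filler has value $-\Delta$, then (6) gives
$$\Sigma\ge c_k\Delta-nc_k-c_k\Delta/50\ge c_k.$$
Otherwise it is in the final segment, and the fits agree on level $k$ after $a_k$.

Only $a_k$ remains. By $(\ast)$, its segment is pinned by a marker of level at most $k$. If that marker is old, the segment contains the left end and has value $-\Delta$. If it has level $k$, the segment lies within the gap, and the marker is $a_k$ itself, because the other positions of level $k$ have value $-\Delta$ or $\mu$. So $x_{a_k}\in\{-\Delta,-\Delta_k\}$.

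- If $k<K$, then $x^*_{a_k}=-\Delta_k$, and the other choice gives $\Sigma\ge c_k-2c_k/H\ge c_k/2$.
- If $k=K$, then $x^*_{a_k}=-\Delta$, and the other choice gives $\Sigma=\Delta/\Delta_K>0$.

*Case 4: any other gap.* Its two ends have the same value in $x^*$, and hence in $x$. They lie in one segment of each fit, so the fits agree on the gap.

This proves the claim. At $k=K$ all the values agree, and therefore so do the segmentations. ∎

## 5. Average complexity of functional pruning

### 5.1 Lower bound for the weighted absolute loss

**Theorem 1.** *Let $K\ge1$, $b\ge2$ and $n$ be integers satisfying (4). For the loss (1) there is a distribution, with a density and bounded support, such that i.i.d. observations satisfy*
$$\min\big(E N^K_t,\ E N^{\mathrm{op}}_t\big)\ \ge\ E M^K_t\ \ge\ \frac1{100}\Big(\frac b{50}\Big)^K\qquad\text{for all } n/2\le t\le n.$$

**Proof.** Take the distribution of Section 4. By Property 2, each spelled integer $m$ gives a decisive value whose last change-point follows a marker of level $K$ and label $m$. Different integers thus give different change-points. Summing Property 3 over the $b^K$ integers and using (3) gives the bound.

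This distribution has finite support, so there are finitely many samples of length at most $n$. The least loss of a segmentation is continuous in the data, and decisiveness is defined by finitely many strict inequalities. We may therefore add independent uniform variables on a small enough interval $[0,\eta]$ to all four coordinates without decreasing any $M^K_t$. The resulting distribution has a density. ∎

**Corollary 2.** *For the loss (1) and all large $n$, there are distributions depending on $n$ under which $EN_t^K$ and $EN_t^{\mathrm{op}}$, for all $n/2\le t\le n$, are at least:*

1. *$\kappa_K(\log n)^K$, for any fixed $K$, with a constant $\kappa_K>0$;*
2. *$\exp\{(1-o(1))\sqrt{\log n\log\log n}\}$, for some $K=(2-o(1))\sqrt{\log n/\log\log n}$.*

*The expected running times of FPOP, and of the pDPA with $K_{max}\ge K$, are at least of order $n$ times these quantities.*

**Proof.** For the first statement take $b=\lfloor(\log_2n)/(2K)\rfloor$. The right side of (4) is then at most $\sqrt n$ times a power of $\log n$.

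For the second, fix $\varepsilon\in(0,1)$ and take
$$b=\lfloor\sqrt{\log n}\rfloor,\qquad K=\big\lfloor2(1-\varepsilon)\sqrt{\log n/\log\log n}\big\rfloor.$$
The logarithm of the right side of (4) is $((1-\varepsilon)^2+o(1))\log n$, so (4) holds for large $n$. Moreover,
$$K\log(b/50)=(1-\varepsilon+o(1))\sqrt{\log n\log\log n}.$$
Now let $\varepsilon$ tend to $0$ slowly. The time bounds follow because both algorithms update every stored candidate at every step. ∎

### 5.2 A distribution that does not depend on $n$

**Theorem 3.** *Consider the loss (1). Let $P_0$ be any distribution with a density, and let $0<\varepsilon\le1/2$. There is a distribution $P$ with a density, within total variation distance $\varepsilon$ of $P_0$, under which i.i.d. observations satisfy*
$$\limsup_{t\to\infty}\frac{EN_t^K}{(\log t)^K}>0\quad\text{for every }K\ge1,\qquad \limsup_{t\to\infty}\frac{\log\max_K EN_t^K}{\sqrt{\log t\log\log t}}\ge1.$$

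**Proof.** We first show that lighter observations do not destroy candidates. Let $y'$ be obtained from a sequence $y$ by multiplying its weights by an integer $\Lambda$ and inserting other, fixed observations.

As $\Lambda\to\infty$, the least loss of a segmentation of $y'$, divided by $\Lambda$, tends to that of the segmentation it induces on $y$. At a decisive $\mu$, the optimal segmentation of $y$ has strictly least unpenalised loss among those with at most $K$ change-points. Let $\tau$ be its last change-point. For large $\Lambda$, every optimal segmentation of $y'$ with $K$ change-points induces it. Its last change-point therefore falls after $y_{\tau-1}$ and no later than $y_\tau$.

By continuity, this remains true near $\mu$. Two functions $C^K_\sigma$ and $C^K_{\sigma'}$ differ by a piecewise linear function whose slopes are nonempty signed sums of weights. If no such sum vanishes, ties occur at only finitely many values of $\mu$. Under this condition, which holds almost surely when there is a density,
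$$N^K(y')\ge M^K(y)\quad\text{for all large }\Lambda. \tag{7}$$

We now define $P_j=(1-\pi_j)P_{j-1}+\pi_jF_j$ recursively, together with increasing sample sizes $T_j$, starting from $T_0=1$. Set $\pi_j=\varepsilon2^{-j}/T_{j-1}$. Let $F_j$ be a distribution from the proof of Corollary 2, with parameters $(n_j,K_j)$ and with weights multiplied by $\Lambda_j$. We use each fixed $K$ infinitely often, and the growing choice of $K$ infinitely often.

Let $T_j=\lfloor3n_j/(4\pi_j)\rfloor$. Choose $n_j$ so large that $\log T_j\le(1+1/j)\log n_j$, and that a binomial variable with parameters $(T_j,\pi_j)$ lies in $[n_j/2,n_j]$ with probability at least $1/2$. By (7) and Fatou's lemma, we can then choose $\Lambda_j$ so that, under $P_j$, $EN^{K_j}_{T_j}$ is at least a quarter of the bound of Theorem 1.

The distributions $P_j$ converge in total variation to a distribution $P$ with a density, within distance $\varepsilon$ of $P_0$. As measures,
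$$P\ge\Big(1-\sum_{i>j}\pi_i\Big)P_j\ge\Big(1-\frac1{2T_j}\Big)P_j.$$
Hence $P^{\otimes T_j}\ge\frac12P_j^{\otimes T_j}$. Under $P$, the expectation at $T_j$ is thus at least an eighth of the bound of Theorem 1, and both statements follow. ∎

### 5.3 The weighted quadratic loss

For the loss (2), updates, minimisations and root computations take constant time. All the assumptions of Rigaill's complexity analysis therefore hold. Even here, the logarithmic bound stops at one change-point.

**Theorem 4.** *Consider the loss (2) and i.i.d. observations.*

1. *Under every distribution, $EN^1_t\le2(1+\log t)$.*
2. *For all large $n$ there is a distribution under which $EN^2_t\ge(\log n)^2/40$ for all $n/2\le t\le n$. With probability $1-n^{-1/2}$, an observation from it has weight $1$ and a standard Gaussian value.*

The first statement is the known hull argument, included for comparison. Both are proved in Appendix B.

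## 6. Conclusion

Independence, identical distribution, convexity and a scalar parameter do not together guarantee polylogarithmically many candidates. Each additional change-point can contribute another factor of order $\log n$. The candidates that we count are strictly optimal for some continuation of the data, so a better pruning rule cannot remove them.

**Future work.** Our examples use weights of very different magnitudes, and the constants make the results asymptotic. They do not contradict the speed observed in practice, and they do not settle whether the unweighted quadratic loss admits a logarithmic bound for every $K$. We have not proved matching upper bounds. It would be useful to know whether the two rates of Corollary 2 are the largest possible for convex losses.

## Appendix A. Lower bound on the probability of spelling an integer

We prove Property 3. The tags are independent of the levels, kinds and labels, and they are distinct with probability at least $1/2$. We ignore them from now on.

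Let $A_k$ be the event that positions $a_0,\dots,a_k<t$ exist satisfying (a), satisfying (b) to (d) for the indices $1,\dots,k$, and such that $|G_k|\ge Q_k/8$ if $k<K$. These positions are unique when they exist. The only constraint that $A_k$ puts on the contents of $G_k$ is that their levels exceed $k$. So for $k<K$, given $A_k$ and the set $G_k$, these contents are i.i.d. and conditioned only to have level above $k$.

**A bound used twice.** Scan at least $R_kQ_k$ i.i.d. observations conditioned to have level at least $k\ge1$. None has level $k$ with probability at most $e^{-R_k}$. For each $j\ge k$, the first one of level at most $j$ is a marker with probability at most $1/(16K)$. Hence, with probability at least $3/4$,
$$\text{for every }k\le j\le K,\text{ the first observation of level at most }j\text{ exists and is a filler.} \tag{8}$$

**Level $0$.** There are at least $n/9$ positions $i$ with $n/8<i\le n/4$. Each is the only position of level $0$ with probability at least $1/(en)$. In that case $|G_0|\ge n/4\ge Q_0/8$, and at least $R_1Q_1$ positions precede $i$. Applying (8) from the start of the sample gives
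$$P(A_0)\ge\frac1{9e}\cdot\frac34>\frac1{50}.$$

**Level $k\ge1$.** Condition on $A_{k-1}$ and on the set $G_{k-1}$, which has at least $2R_kQ_k$ positions. Each holds a marker of level $k$ and label $m_k$ with probability
$$q=2^{m_k\bmod b}/(R_kQ_k).$$
Each holds a marker of level $k$ with label in $[b\,m_{k-1},m_k]$ with probability below $2q$. The number $L=1/(16q)$ is an integer between $Q_k$ and $R_kQ_k/16$.

Consider the $L$ positions $i$ that are followed by between $L$ and $2L-1$ positions of $G_{k-1}$. For each of them, the following three events are independent.

1. Position $i$ holds a marker of level $k$ and label $m_k$. This has probability $q$.
2. The positions after $i$ satisfy (b) and (c) with $a_k=i$, and, if $k<K$, the first $Q_k/8$ of them have level above $k$. The three failure probabilities are at most $1/4$, $1/16$ and $1/8$, so this event has probability at least $1/2$.
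3. The positions of $G_{k-1}$ before $i$, scanned backwards, satisfy (8), and hence (d). There are at least $R_kQ_k$ of them, so this has probability at least $3/4$.

Together these events imply $A_k$ with $a_k=i$, so their intersections are disjoint for different $i$. Therefore
$$P(A_k\mid A_{k-1})\ge Lq\cdot\frac12\cdot\frac34=\frac3{128}>\frac1{50}.$$
Multiplying over the levels and including the tags gives $\frac12\cdot50^{-(K+1)}=50^{-K}/100$. ∎

## Appendix B. Bounds for the weighted quadratic loss

We prove Theorem 4, using two classical results about random walks with $L$ i.i.d. steps that have a density.

- For real steps, the greatest convex minorant has on average $\sum_{r\le L}1/r$ faces (Sparre Andersen, 1954).
- For planar steps, the convex hull has on average $2\sum_{r\le L}1/r$ vertices (Baxter, 1961).

### B.1 One change-point

Suppose that $\tau$ is strictly optimal at $\mu$, and let $a$ be the optimal value of its first segment. Then $r=\tau-1$ is the unique minimiser, over $1\le r\le t$, of
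$$\sum_{i\le r}\big(\gamma(Y_i,a)-\gamma(Y_i,\mu)\big).$$
This is a linear function of the planar walk $\sum_{i\le r}(w_i,w_iz_i)$, so $\tau-1$ indexes a vertex of its hull. Baxter's formula gives the bound when the steps have a density. Unique minimisers persist under small perturbations of the steps, so Fatou's lemma extends the bound to every distribution. ∎

### B.2 Two change-points

**Model.** Let $b=\lfloor(\log_2n)/7\rfloor$. For $1\le j\le b$ put
$$\mu_j=n^{1/2-j},\qquad g_j=1-n^{-2j},\qquad D_j=D+\mu_j.$$
We will choose $D$ large and then $\sigma>0$ small.

With probability $1-n^{-1/2}$, an observation is *light* and equals $(\sigma^2,\,-D/2+\sigma\xi)$, with $\xi$ standard Gaussian. Otherwise it is *heavy*. A heavy observation is the marker $(g_j/D_j^2,\,-D_j)$, of class $j$, with probability $n^{-1/3}2^{-j}$. With the remaining probability it is the filler $(1,0)$.

The change of variable $x\mapsto(x+D/2)/\sigma$, followed by multiplication of the loss by $\sigma^{-4}$, turns light observations into $(1,\xi)$. It leaves $N_t^2$ unchanged.

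**The heavy observations alone.** Suppose that the heavy subsequence starts and ends with fillers, has no two adjacent markers, and contains a marker of class $b$. Consider its segmentations with at most two change-points and final value $\mu_j$.

A non-final segment without a filler is a single marker. It must be the middle segment, and its least loss is $0$. As $D\to\infty$, the least loss of any other non-final segment tends to the sum of the constants $g$ of its markers. The loss of the final segment tends to the same sum over its markers, plus $\mu_j^2$ per filler.

Subtract the sum of the constants $g$ over all markers, add $1$, and divide by $\mu_j^2$. If no marker is isolated, the limiting loss becomes at least $\mu_j^{-2}\ge n$. If a marker of class $j'$ is isolated and $\varphi\le n-1$ fillers follow it, the limiting loss becomes
$$\varphi+n^{2(j-j')-1}.$$
This is at least $n$ when $j'<j$, and it lies in $(\varphi,\varphi+1/n]$ when $j'\ge j$. Since fillers separate the markers, the unique optimum isolates the last marker of class at least $j$.

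There are finitely many heavy sequences of length at most $n$. We fix $D$ large enough for this conclusion to hold for all those considered above, and for all $j$.

**Adding the light observations.** Suppose that the last marker of class at least $j$ has class exactly $j$. Let $\xi_1,\dots,\xi_L$ belong to the light observations between this marker and the next heavy observation. Fix $\lambda\in\mathbb R$, take $\mu=\mu_j+2\sigma\lambda$, and let $\sigma\to0$.

The least loss of each segmentation tends to that of the segmentation it induces on the heavy observations. So for small $\sigma$, every optimal segmentation with two change-points has this marker as the only heavy observation of its middle segment. The least loss of that segment equals its loss at $-D_j$, up to $\mathcal O(\sigma^4)$. For a light observation,
$$\gamma(Y,-D_j)-\gamma(Y,\mu)=2\sigma^3(D_j+\mu)(\xi-\lambda).$$

Fix the first change-point, and end the middle segment after $r\in\{0,\dots,L\}$ of these light observations. Up to a term that does not depend on $r$, the loss is
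$$2\sigma^3(D_j+\mu)\sum_{i\le r}(\xi_i-\lambda)+\mathcal O(\sigma^4).$$
Each vertex of the convex minorant of the walk $\sum_{i\le r}\xi_i$ uniquely minimises this sum for some $\lambda$. Each vertex therefore contributes a different position to $N_t^2$ once $\sigma$ is small. Given $L$, there are on average at least $\log L$ vertices. Different classes $j$ use different markers and give disjoint sets of positions.

**Counting.** Uniformly in $n/2\le t\le n$, the following hold with probability $1-o(1)$.

- The first and last heavy observations are fillers.
- A marker of class $b$ occurs, since their number is binomial with mean at least $n^{1/42}/2$.
- No two markers are adjacent among the heavy observations, since the expected number of such pairs is at most $n^{1/6}n^{-1/3}$.
- Every marker is followed by at least $n^{1/4}$ light observations, since the expected number of markers with a closer heavy successor is $\mathcal O(n^{1/6}n^{1/4}n^{-1/2})$.

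For each $j$, given that a marker of class at least $j$ occurs, the last one has class $j$ with probability at least $1/2$. Fatou's lemma now gives
$$\liminf_{\sigma\to0}EN_t^2\ \ge\ \Big(\frac12-o(1)\Big)\,b\,\frac{\log n}{4}\ =\ (1-o(1))\,\frac{(\log n)^2}{56\log2}.$$
Since $56\log2<40$ and there are finitely many values of $t$, for large $n$ one small enough $\sigma$ gives the bound for all of them. ∎
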